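\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{thm}{\bf Theorem}
\newtheorem{lem}{\bf Lemma}

\title{An Odd-Integer Staircase in Secure Pliable Index Coding with Short-Reach Transmitters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In secure Pliable Index CODing (PICOD) with circular side information, each user holds $s$ consecutive messages out of $m$. It must decode one more and learn nothing about any other individual message. Liu and Tuninetti found that linear codes become about three times longer when the users replace a central transmitter. This paper asks how that factor depends on what a transmitter can combine. We let each transmitter encode $r+1$ consecutive messages, $r<s$, with any deterministic non-interactive map, linear or not. Let $q$ be the least odd integer not below $s/r$. For $2\le r\le s/2$ and $m\ge 8s$, the optimal length is exactly $qm/(2s)$ whenever $2s/\gcd(s,q)$ divides $m$, compared with about $m/(2s)$ for a central transmitter. For fixed $s>r\ge6$ with $s/r\notin\{5/2,4,6,8,\ldots\}$, we determine the optimal length for all large $m$ up to an additive term that depends only on $s$. The factor is then always $q$ or $q+2$. On part of every step of this staircase it depends on the residue of $m$, so one additional user and message can lengthen the optimal code by a constant fraction.
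\end{abstract}

\section{Introduction}

In Index Coding (IC)~\cite{ic}, users who already hold some messages listen to a common noiseless broadcast, and one seeks the shortest broadcast that meets their demands. The problem in this paper draws on three lines of work.

\paragraph{Pliable Demands}
Brahma and Fragouli~\cite{picod} introduced PICOD, in which the code designer chooses the new message that each user receives. When the side information sets are arcs of a circle, two transmissions suffice~\cite{converse}.

\paragraph{Restricted Transmitters}
Distributed IC~\cite{distributed} has several servers, each storing a subset of the messages. In embedded IC~\cite{embedded} the servers are the users themselves, which at most doubles the optimal linear length. The pliable counterpart was studied in~\cite{decentralized}. Locality has also been imposed on the decoders of an index code~\cite{locality}. Here it is imposed on the encoders.

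\paragraph{Security}
Sasi and Rajan~\cite{sasi} required each user holding $s$ consecutive messages to decode exactly one more. For $m>2s$ and $s\ge2$, Liu and Tuninetti~\cite{private} showed that the optimal centralized linear length is about $m/(2s)$. When the users transmit, they gave the linear converse $3m/(2s)$~\cite{source}, and later matched it within an additive constant in the linearly feasible cases~\cite{optimal}. A secure decentralized model with side information sets of unequal sizes appears in~\cite{target}.

{\bf Contribution and Paper Organization:}
These works compare two kinds of transmitter, one that sees $m$ messages and one that sees $s$. We ask what happens when a transmitter sees $r+1$ consecutive messages, where the \emph{reach} $r$ is a separate parameter. This models small servers, or users who can encode over only part of their storage at a time. To our knowledge the question has not been considered.

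Call $2s/m$ times the optimal length the \emph{price}. One might expect it to grow gradually as $r$ shrinks, especially since messages may be split into arbitrarily small parts. We find instead:
\begin{enumerate}
\item For $2\le r<s$, as $m$ grows along multiples of $2s$, the price tends to the least odd integer $q\ge s/r$. The known values $1$ and $3$ begin a staircase $1,3,5,7,\ldots$.
\item If $s/r>\max\{q-1,5/2\}$, price $q$ requires $m$ to be a multiple of $2s/\gcd(s,q)$. For all other large $m$ the price is at least $q+2$.
\item For $r\ge6$ and $s/r\ne\max\{q-1,5/2\}$, scalar binary codes meet these bounds for every large $m$, up to an additive term in the length that depends only on $s$.
\end{enumerate}
None of the converse bounds assumes linear encoding.

Section~\ref{sec:model} gives the model and Section~\ref{sec:main} the results. Sections~\ref{sec:converse} and~\ref{sec:rigid} prove the converse bounds, and Section~\ref{sec:schemes} constructs the codes.

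\begin{table}
\centering
\caption{Limiting price as $m\to\infty$ for fixed $s>r\ge6$. Here $M=2s/\gcd(s,q)$.}
\label{tab}
\begin{tabular}{|c|c|c|}
\hline
$s/r$ & $M\mid m$ & $M\nmid m$\\
\hline
$(1,5/2)$ & 3 & 3\\
$(5/2,3]$ & 3 & 5\\
$(3,4)$ & 5 & 5\\
$(4,5]$ & 5 & 7\\
$(5,6)$ & 7 & 7\\
$(6,7]$ & 7 & 9\\
$\vdots$ & $\vdots$ & $\vdots$\\
\hline
\end{tabular}
\end{table}

\section{System Model}
\label{sec:model}

Intervals of indices such as $[a,b]$ and $(a,b]$ consist of integers and are read modulo $m$. We identify a subset of $\mathbb Z_m$ with its periodic lift to $\mathbb Z$ when convenient. \emph{Cut} $c$ is the boundary between indices $c$ and $c+1$. Throughout, $m>2s$ and $r\ge1$.

\begin{enumerate}
\item The messages $w_y$, $y\in\mathbb Z_m$, are independent and uniform on $\{0,1\}^\kappa$. We write $W_S=(w_y)_{y\in S}$ and measure information in units of $\kappa$ bits.
\item User $c\in\mathbb Z_m$ holds the messages in the \emph{window} $A_c=(c,c+s]$.
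\item Transmitter $j\in\mathbb Z_m$ broadcasts a codeword $x_j$ of $\kappa\ell_j$ bits, which is an arbitrary function of $W_{[j,j+r]}$. We set $X=(x_j)_j$ and $\ell=\sum_j\ell_j$, so $H(X)\le\ell$.
\item The code is \emph{valid} if each user $c$ has a demand $d_c\notin A_c$ such that, for all $y\notin A_c$,
\begin{equation}
I(w_y;X,W_{A_c})=\begin{cases}1,&y=d_c,\\0,&y\ne d_c.\end{cases}
\label{eq:valid}
\end{equation}
\item The optimal length $\ell^\star$ is the infimum of $\ell$ over all $\kappa$ and all valid codes. It is infinite if no code is valid.
\end{enumerate}
The decentralized model of~\cite{source} is $r=s-1$, and the centralized model is $r=m-1$. Terms written $O(1)$, and the threshold implicit in ``large $m$'', depend only on $s$.

\section{Main Results and Discussion}
\label{sec:main}

For $r<s$, let $q\ge3$ be the least odd integer with $q\ge s/r$, and put
\[
M=\frac{2s}{\gcd(s,q)},\qquad \tau=\max\Big\{q-1,\frac52\Big\}.
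\]

\begin{thm}[\bf The staircase]
\label{thm:stair}
Let $2\le r<s$.
\begin{enumerate}
\item If $M\mid m$, then $\ell^\star\le qm/(2s)$.
\item If $s\ge2r$ and $m\ge8s$, then $\ell^\star\ge qm/(2s)$.
\item If $s<2r$, so that $q=3$, then $\ell^\star\ge\frac32\lfloor m/s\rfloor-6s$.
\end{enumerate}
\end{thm}

\begin{thm}[\bf A divisibility obstruction]
\label{thm:rigid}
If $r<s$, $s/r>\tau$ and $M\nmid m$, then
\[
\ell^\star\ge\min\Big\{\frac{(q+2)m}{2s},\ \Big\lfloor\frac{m-s}{r}\Big\rfloor\Big\}.
\]
For large $m$ the minimum is the first term.
\end{thm}

\begin{thm}[\bf Optimal length for all large $m$]
\label{thm:all}
Let $6\le r<s$ and $s/r\ne\tau$. For large $m$,
\[
\ell^\star=O(1)+\frac{m}{2s}\cdot
\begin{cases}
q+2,& s/r>\tau\text{ and }M\nmid m,\\
q,&\text{otherwise.}
\end{cases}
\]
\end{thm}

Table~\ref{tab} lists the first steps. Some comments follow.
\begin{itemize}
\item The staircase is caused by security. Without it, sending $w_1$ and $w_{s+1}$ satisfies every user, whatever the reach.

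\item Lemma~\ref{lem:cons} gives $\ell^\star\ge\frac12\lfloor m/s\rfloor$ for every reach. When $2s\mid m$, the sums $w_a+w_{a+s}$ of~\cite{private} meet this bound. Thus reach $s$ already has price $1$. Along the same $m$, every reach with $\max\{2,s/3\}\le r<s$ has limiting price $3$.

\item Take $s=20$ and $r=7$. If $40\mid m$ and $m\ge160$, then $\ell^\star=3m/40$. For every other large $m$, $\ell^\star=5m/40+O(1)$. Adding one user and one message to a large system can therefore lengthen the optimal code by about two thirds.

\item Two cases with $M\nmid m$ are not fully settled. If $s/r=\tau$ and $r\ge6$, our bounds only place the price between $q$ and $q+2+o(1)$. For $r\le5$, our constructions do not cover all parameters, and some have no linear solution~\cite{optimal}.
\end{itemize}

\section{Converse Bound: The Staircase}
\label{sec:converse}

We first show that the broadcast reveals the same amount of information $\gamma$ about every window. We then show that, unless the code is already long, its price is at least $2\gamma+1$ and the \emph{integer part} of $\gamma$ satisfies $2\lfloor\gamma\rfloor+1\ge s/r$.

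Fix a valid code. Put $f(S)=I(W_S;X)$ and, for $y\notin S$,
\[
f(y|S)=f(S\cup\{y\})-f(S)=I(w_y;X,W_S).
\]
This quantity lies between $0$ and $1$ and is nondecreasing in $S$. Also $f(\mathbb Z_m)=H(X)$, and for disjoint $S,T$,
\begin{equation}
I(W_S;W_T|X)=f(S\cup T)-f(S)-f(T).
\label{eq:mi}
\end{equation}

\paragraph{A Conserved Quantity}
Let $L=\{a:d_a=a\}$ and $R=\{b:d_{b-s-1}=b\}$. These are the demands lying immediately to the left, respectively right, of the demanding user's window. Put $n=|L|$. By~\eqref{eq:valid},
\begin{equation}
f(a|(a,a+s])=1_L(a),\quad f(b|[b-s,b))=1_R(b).
\label{eq:LR}
\end{equation}
The sets $L$ and $R$ play the role of the row endpoints in a minimal-span generator matrix~\cite{trellis}. Part~1 below is the mimicking argument behind the desired message pairs of~\cite{source}. Part~4 extends the linear bound in~\cite[Proposition~2]{private}.

\begin{lem}
\label{lem:cons}
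For every reach:
1) $R=L+s$;
2) $f(A_c)$ has the same value $\gamma$ for all $c$;
3) $f(\{y\})=0$ for all $y$;
4) $H(X)\ge(\gamma+\frac12)\lfloor m/s\rfloor$.
\end{lem}

\begin{IEEEproof}
1) If user $a-1$ decodes $w_{a+s}$, it knows $W_{A_a}$ and hence $w_{d_a}$. Since $d_a\ne a+s$, security forces $d_a\in A_{a-1}\setminus A_a=\{a\}$. The converse is symmetric.

2) By~\eqref{eq:LR}, $f([a,a+s])$ equals both $f(A_{a-1})+1_R(a+s)$ and $f(A_a)+1_L(a)$. Now apply part~1.

3) Suppose $f(\{y\})>0$. Then $\gamma>0$, and every user lacking $w_y$ demands it. Hence $R\subseteq[y,y+s]$. As $m>2s$, some window $A_c$ misses $R$. The chain rule and~\eqref{eq:LR} give $\gamma\le|R\cap A_c|=0$, a contradiction.

4) Partition the circle into $k=\lfloor m/s\rfloor$ windows $B_1,\ldots,B_k$ and a remainder $B_{k+1}$. By~\eqref{eq:mi},
\[
H(X)=\sum_i f(B_i)+\sum_i I(W_{B_i};W_{B_1\cup\cdots\cup B_{i-1}}|X).
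\]
The same identity holds in the reverse order. For $i\le k$, the user holding $B_i$ decodes a message in an earlier or a later part. That message has entropy $1$ given $X$, by part~3. So the term of $B_i$ in the second sum is at least $1$ in one of the two orders. Average the two identities.
\end{IEEEproof}

\paragraph{Consequences of Short Reach}
For the rest of the converse, $r<s$. Opening the circle at cut $c$ produces the \emph{line} $c+1,\ldots,c+m$. On a given line, let $\Pi(y)$ be the set of predecessors of $y$. Let $\Pi_r(y)$ consist of the last $r$ of them, or all of them if there are fewer.

\begin{lem}
\label{lem:markov}
Let $Z$ be a collection of codewords, each a function of at most $r+1$ messages that are consecutive on a given line. Then
\[
I(w_y;Z,W_{\Pi(y)})=I(w_y;Z,W_{\Pi_r(y)}).
\]
The same holds for successors.
\end{lem}

\begin{IEEEproof}
Let $Z_1$ collect the codewords determined by $W_{\Pi(y)}$, and let $Z_2$ collect the others. No codeword of $Z_2$ involves an index before $\Pi_r(y)$. Thus $(w_y,Z_2)$ and $(W_{\Pi(y)},Z_1)$ are independent given $W_{\Pi_r(y)}$. Both sides therefore equal $I(w_y;Z_2,W_{\Pi_r(y)})$.
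\end{IEEEproof}

\begin{lem}
\label{lem:trim}
Every nonconstant codeword is a function of $W_{[a,b]}$ for some $a\in L$ and $b\in R$ with $0\le b-a\le r$.
\end{lem}

\begin{IEEEproof}
Take a minimal subinterval $[a,b]$ of $[j,j+r]$ that determines $x_j$. If $b\notin R$, then
\[
H(x_j|W_{[a,b)})=I(w_b;x_j|W_{[a,b)})\le f(b|[b-s,b))=0,
\]
contrary to minimality. Symmetrically, $a\in L$.
\end{IEEEproof}

\paragraph{Two Counting Inequalities}

\begin{lem}
\label{lem:count}
Suppose $\ell<\lfloor(m-s)/r\rfloor$. Then $\ell\ge n$, and for every interval $J$,
\begin{align}
|L\cap J|&\le\lfloor\gamma\rfloor &&\text{if }|J|=s-r,\label{eq:sparse}\\
|L\cap J|&\ge2\gamma+1 &&\text{if }|J|=2s.\label{eq:dense}
\end{align}
\end{lem}

\begin{IEEEproof}
Call cut $c$ a \emph{break} if $R\cap(c,c+r]=\emptyset$. By Lemma~\ref{lem:trim}, no codeword straddles a break. So Lemma~\ref{lem:markov} applies to all of $X$ on a line opened at a break.

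We claim that each $[y-s,y]$ is an interval of some such line. Otherwise none of the cuts in $[y,y+m-s)$ is a break, and $(y,y+m-s]$ contains at least $\lfloor(m-s)/r\rfloor$ points of $R$. Expand $H(X)$ by the chain rule starting at index $y-s+1$. Each of these points contributes $1$ by~\eqref{eq:LR}, contradicting the hypothesis.

The claim, Lemma~\ref{lem:markov} and~\eqref{eq:LR} give
\begin{equation}
f(b|[b-r,b))=1\qquad\text{for all }b\in R.
\label{eq:local}
\end{equation}
A line opened at a break has no point of $R$ in its first $r$ positions. The chain rule along it therefore gives $H(X)\ge|R|=n$. The chain rule inside $A_c$ gives $\gamma\ge|R\cap(c+r,c+s]|$. Since $R=L+s$, this proves~\eqref{eq:sparse}.

For~\eqref{eq:dense}, choose a line opened at a break that consists, in order, of intervals $U,A_c,V$, where $U$ or $V$ may be empty. By~\eqref{eq:mi},
\begin{multline*}
I(W_U;W_{A_c\cup V}|X)\\
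=\sum_{y\in A_c\cup V}\big[f(y|\Pi(y))-f(y|(c,y))\big].
\end{multline*}
By Lemma~\ref{lem:markov}, the terms with $y\in V$ vanish, and $f(y|\Pi(y))\le1_R(y)$ for every $y$. The sum is thus at most $|R\cap A_c|-\gamma$. Symmetrically,
$I(W_{U\cup A_c};W_V|X)\le|L\cap A_c|-\gamma$.
User $c$ decodes a message in $U\cup V$ whose entropy given $X$ is $1$. Hence
\begin{align*}
1&\le I(W_{A_c};W_U|X)+I(W_{A_c};W_V|X,W_U)\\
&\le|R\cap A_c|+|L\cap A_c|-2\gamma\\
&=|L\cap(c-s,c+s]|-2\gamma,
\end{align*}
as required.
\end{IEEEproof}

\paragraph{Proof of Theorem~\ref{thm:stair}, Part 2}
Under the hypothesis of Lemma~\ref{lem:count}, put $h=\lfloor\gamma\rfloor$. Averaging \eqref{eq:sparse} and~\eqref{eq:dense} around the circle gives
\begin{equation}
\frac{(2h+1)m}{2s}\le n\le\frac{hm}{s-r}.
\label{eq:sandwich}
\end{equation}
Comparing the outer terms yields $s\le(2h+1)r$. Since $2h+1$ is odd, it is at least $q$. So every valid code satisfies
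\[
\ell\ge\min\big\{qm/(2s),\ \lfloor(m-s)/r\rfloor\big\}.
\]
Let $\mu=m/s\ge8$. If $q=3$ and $s\ge2r$, the second term exceeds $2\mu-3\ge3\mu/2$. If $q\ge5$, it exceeds $(q-2)(\mu-1)-1\ge q\mu/2$. This proves part~2.

\paragraph{Proof of Theorem~\ref{thm:stair}, Part 3}
Put $k=\lfloor m/s\rfloor$. By Lemma~\ref{lem:cons} we may assume $\gamma<1$. Let $Z=(x_1,\ldots,x_{m-r})$. The other codewords together depend on at most $2r$ messages, so $H(X)\le H(Z)+2r$. On the line $1,\ldots,m$, Lemma~\ref{lem:markov} gives
\[
H(Z)\le\sum_y f(y|[y-r,y))\le\gamma n.
\]
Indeed, a term vanishes unless $y\in R$, and it is at most $\gamma$ because $[y-r,y]$ fits in a window.

The chain rule and~\eqref{eq:LR} also give $n\le H(X)+s$. Therefore $(1-\gamma)H(X)\le\gamma s+2r\le3s$. Since $H(X)\ge k/2$, we get $(1-\gamma)k\le6s$. Thus $\ell\ge(\gamma+\frac12)k\ge\frac32k-6s$.

\section{Converse Bound: Divisibility}
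\label{sec:rigid}

We prove Theorem~\ref{thm:rigid}. Its last sentence follows from $s/r>\tau\ge(q+2)/2$. Write $q=2g+1$, so that $s>2gr$. Suppose a valid code is shorter than both terms of the minimum. We show that $M\mid m$.

\paragraph{The Code Splits into Blocks}
Lemma~\ref{lem:count} applies. By~\eqref{eq:sandwich} and $n\le\ell<(q+2)m/(2s)$, we have $\lfloor\gamma\rfloor=g$. List the lift of $L$ in increasing order as $(a_j)_{j\in\mathbb Z}$, so $a_{j+n}=a_j+m$. Inequalities \eqref{eq:sparse} and~\eqref{eq:dense} give
\[
a_{j+g}-a_j\ge s-r,\qquad a_{j+2g+1}-a_j\le2s.
\]
Every gap $a_{j+1}-a_j$ is therefore at most $2s-2(s-r)=2r$. In turn, every gap is at least $s-r-2(g-1)r>r$.

List $R$ as $b_j=a_{j-g}+s$. Since $s-r\le a_j-a_{j-g}\le2gr<s$,
\[
a_j<b_j\le a_j+r<a_{j+1}.
\]
The \emph{blocks} $G_j=[a_j,b_j]$ are thus disjoint. By Lemma~\ref{lem:trim}, each codeword is a function of a single block.

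By independence, for $y\notin A_c$ we have $f(y|A_c)=f(y|A_c\cap G_j)$ if $y\in G_j$, and $f(y|A_c)=0$ if $y$ is in no block. Moreover $G_j\cap R=\{b_j\}$ and $G_j\cap L=\{a_j\}$. The chain rule and~\eqref{eq:LR} then give
\begin{equation}
f(G_j\setminus\{b_j\})=f(G_j\setminus\{a_j\})=0.
\label{eq:ends}
\end{equation}

\paragraph{The Users Served by a Block}
Define two sets of cuts:
\begin{align*}
Q_j&=\{e\in[a_j,b_j):f(a_j|(e,b_j])=1\},\\
P_j&=\{e\in[a_j,b_j):f(b_j|[a_j,e])=1\}.
\end{align*}
By~\eqref{eq:LR} and monotonicity, $Q_j$ is a nonempty initial segment of $[a_j,b_j)$ and $P_j$ is a nonempty final segment. Put $\alpha_j=|Q_j|$, $\beta_j=|P_j|$ and $\lambda_j=b_j-a_j$. All three are at most $r$.

A window meets a block in a prefix or a suffix, possibly empty. By~\eqref{eq:ends}, a proper prefix can reveal only $w_{b_j}$, and a proper suffix only $w_{a_j}$. Hence every demand is an endpoint of a block, with
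\[
d_c=a_j\iff c\in Q_j,\qquad d_c=b_j\iff c+s\in P_j.
\]
Each user has exactly one demand, so the intervals $Q_j$ and $P_j-s$ partition $\mathbb Z$.

For every $j$, the interval $Q_j$ starts at $a_j$, and $P_{j+g+1}-s$ ends at $a_{j+1}-1$. No part can then contain both $a_j-1$ and $a_j$. So these two intervals partition $[a_j,a_{j+1})$, and
\begin{equation}
a_{j+1}-a_j=\alpha_j+\beta_{j+g+1}.
\label{eq:gap}
\end{equation}
Substituting into $b_j-a_{j-g}=s$ gives, for all $j$,
\begin{equation}
\lambda_j+\sum_{i=1}^g(\alpha_{j-i}+\beta_{j+i})=s.
\label{eq:rec}
\end{equation}

\paragraph{The Two Segments Overlap}
We show that $\alpha_j+\beta_j>\lambda_j$. If $g=1$, then~\eqref{eq:rec} at $j\pm1$ gives $\alpha_j,\beta_j\ge s-2r>r/2$, which suffices.

If $g\ge2$, add~\eqref{eq:rec} at $j-1$ and at $j+1$, and subtract it at $j$:
\begin{align*}
s={}&(\alpha_j+\beta_j-\lambda_j)+\lambda_{j-1}+\lambda_{j+1}\\
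&+\alpha_{j-g-1}+\beta_{j+g+1}+\sum_{i=2}^{g-1}(\alpha_{j-i}+\beta_{j+i}).
\end{align*}
After the first parenthesis there are $2g$ terms, each at most $r$. Hence $\alpha_j+\beta_j-\lambda_j\ge s-2gr>0$.

\paragraph{Overlapping Segments Are Full}
Take $e\in P_j\cap Q_j$ and write $a=a_j$, $b=b_j$. Given $X$, the messages indexed by $[a,b)$ are independent, by~\eqref{eq:ends}. Also $w_b$ is determined by $X$ and $W_{[a,e]}$. Thus $W_{(e,b)}$ is independent of $(w_a,w_b)$ given $X$. Since $e\in Q_j$,
\[
H(w_a|X,w_b)=H(w_a|X,W_{(e,b]})=0.
\]
So $Q_j=[a,b)$, and symmetrically $P_j=[a,b)$.

\paragraph{Final Step}
We now have $\alpha_j=\beta_j=\lambda_j$ for all $j$. Let $\Lambda=\sum_{j=1}^n\lambda_j$. Summing \eqref{eq:gap} and~\eqref{eq:rec} over one period gives $m=2\Lambda$ and $q\Lambda=ns$. Hence $s/\gcd(s,q)$ divides $\Lambda$, and $M\mid m$. This proves Theorem~\ref{thm:rigid}.

\section{Achievable Schemes}
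\label{sec:schemes}

Each transmission below is the XOR of the messages in a set $S=\{i_1<\cdots<i_k\}$, with $k\ge2$ and $i_k-i_1\le r$. The intervals $[i_1,i_k]$ of different transmissions are disjoint. Let $Q$ be the union of their segments $[i_1,i_2)$, and let $P$ be the union of their segments $[i_{k-1},i_k)$.

User $c$ lacks exactly one term of a sum precisely when $c\in[i_1,i_2)$ or $c+s\in[i_{k-1},i_k)$. The supports are disjoint, so a sum with two or more unknown terms reveals nothing about any one of them. The code is therefore valid if
\begin{equation}
1_Q(c)+1_P(c+s)=1\qquad\text{for all }c.
\label{eq:tile}
\end{equation}

\paragraph{Case $M\mid m$}
A \emph{pattern} is a map $\chi:\mathbb Z\to\{0,1\}$ with $\chi(c+s)=1-\chi(c)$ whose maximal constant runs have length at most $r$. A \emph{change point} is the first position of a run. The \emph{order} $p$ is the number of change points in $s$ consecutive positions. It is odd.

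The \emph{pair code} of $\chi$ sends $w_u+w_v$ for each run of ones $[u,v)$. It has $1_P=1_Q=\chi$, so~\eqref{eq:tile} holds. It uses $p$ transmissions per $2s$ positions. The periodic codes of~\cite{private} and~\cite{optimal} are instances of order $1$ and $3$.

Let $e=\gcd(s,q)$. For $2\le r<s$ we have $q\le s\le qr$, so $s/e$ is a sum of $q/e$ integers in $[1,r]$. Repeat these as run lengths, alternating ones and zeros. Since $q/e$ is odd, $\chi(c+s/e)=1-\chi(c)$. Since $e$ is odd, $\chi$ is a pattern of order $q$, and it has period $M$. This proves part~1 of Theorem~\ref{thm:stair}.

For example, with $s=5$ and $r=2$, the run lengths $2,2,1$ give $w_0+w_2$, $w_4+w_5$, $w_7+w_9$, repeated with period $10$.

\paragraph{Case $3p-4\le s<(p-1)r$, with $p\ge3$ Odd and $r\ge3$}
We achieve length $pm/(2s)+O(1)$ for every large $m$. As in~\cite{optimal}, a bounded number of longer sums absorbs the remainder of $m$. Here they gradually translate a pattern of order $p$.

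\emph{Switches.}
Let $t<u<v$ be consecutive change points of $\chi$, and choose
\[
t<u'<v'\le u,\qquad v-u'\le r.
\]
Form $\chi'$ by replacing the change points $u,v$ with $u',v'$ modulo $s$, keeping the value at $t$. Suppose $\chi'$ is also a pattern. After translating the five points by $s$ if necessary, $\chi=1$ on $[u,v)$.

Send the pairs of $\chi$ that end at or before $t$, the sum over the set $\{u',v',u,v\}$, and the pairs of $\chi'$ that start after $v$. Then $1_Q$ equals $\chi$ before $t$ and $\chi'$ from $t$ on. Likewise $1_P$ equals $\chi$ before $v$ and $\chi'$ from $v$ on. The two patterns agree on $[v,t+s)$, so $1_P$ equals $\chi$ before $t+s$ and $\chi'$ from $t+s$ on. Thus~\eqref{eq:tile} holds.

We call this a \emph{switch} from $\chi$ to $\chi'$. It can be moved by any multiple of $2s$, and switches placed at least $2s$ apart do not interact.

\emph{Translating a pattern.}
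Put $k=p-1$. Choose integers $y_i$ with $y_{i+k}=y_i+s$ such that
\[
y_{k+1}-y_k\in[2,r-1],\quad y_{i+1}-y_i\in[3,r]\ \ (1\le i<k).
\]
This is possible because $3k-1\le s\le kr-1$. Let $\chi$ have change points $y_1,\ldots,y_k$ and $y_k+1$ modulo $s$.

Fix $\eta\in\{0,1\}$. For $i=k,k-1,\ldots,1$ in turn, using the current positions, perform the switch with $t=y_{i-1}$ and
\[
(u,v)=(y_i,y_i+1),\quad (u',v')=(y_{i-1}+1,y_i-\eta).
\]
Then lower $y_i$ and its translates by $\eta$. When $y_i$ is processed, the choice of gaps ensures
\[
y_i-y_{i-1}\in[2+\eta,r],\qquad y_{i+1}-y_i\in[2,r-\eta].
\]
So the switch is allowed and produces a pattern.

After these $k$ switches, the set of change points has moved left by $\eta$. The value of the pattern just before $y_i$ flips when $y_i$ is processed and at no other step. The final pattern is therefore $1-\chi(\cdot+\eta)=\chi(\cdot+s+\eta)$.

\emph{Closing the circle.}
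The shifts $s$ and $s+1$ generate $\mathbb Z_{2s}$. Hence $O(1)$ switches lead from $\chi$ to $\chi(\cdot-m)$. For large $m$, place them far apart inside $[2s,m-2s]$. The resulting code follows $\chi$ near $0$ and $\chi(\cdot-m)$ near $m$, so it closes up modulo $m$. Its length is $pm/(2s)+O(1)$.

\paragraph{Case $2r<s<5r/2$}
We achieve length $3m/(2s)+O(1)$ for every large $m$. Consider a cyclic sequence of triples $(\alpha_j,\lambda_j,\beta_j)$ with entries in $[1,r]$. Suppose each triple either has three equal entries or satisfies $\alpha_j+\beta_j\le\lambda_j$, and that
\begin{equation}
\alpha_{j-1}+\lambda_j+\beta_{j+1}=s.
\label{eq:three}
\end{equation}
Define $a_{j+1}=a_j+\alpha_j+\beta_{j+2}$ and $b_j=a_j+\lambda_j$. Send the sums over the sets
\[
\{a_j,\ a_j+\alpha_j,\ b_j-\beta_j,\ b_j\}.
\]
By~\eqref{eq:three}, $a_{j+1}-a_j=s-\lambda_{j+1}>r$, so their intervals are disjoint. Also $b_{j+2}=a_{j+1}+s$. Thus $[a_j,a_{j+1})$ is the disjoint union of $[a_j,a_j+\alpha_j)$ and $[b_{j+2}-\beta_{j+2},b_{j+2})-s$. This is~\eqref{eq:tile} on a circle of size $\sum_j(\alpha_j+\beta_j)$.

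Put $z=s-2r$, so $1\le z<r/2$. For $\eta\in\{0,1\}$ define the words
\begin{align*}
B&=(r,r,r)\,(r,r,r)\,(z,z,z),\\
B_\eta&=(r,r,r)\,(r,r,r)\,(z+\eta,r,z)\,(z,r-\eta,z).
\end{align*}
Every cyclic concatenation of these words meets the conditions above. The word $B$ contributes $2s$ to the size of the circle, and $B_\eta$ contributes $2s+2z+\eta$.

Let $\nu=m\bmod 2s$. Use $\nu$ copies of $B_1$ and $2s-\nu$ copies of $B_0$. Together they contribute $2s(2s+2z)+\nu$. For large $m$ the rest is a nonnegative multiple of $2s$, which we fill with copies of $B$. The length is $3m/(2s)+O(1)$.

\paragraph{Proof of Theorem~\ref{thm:all}}
The lower bounds are Theorems \ref{thm:stair} and~\ref{thm:rigid}. If $M\mid m$, the pair code gives the upper bound. For other large $m$, since $r\ge6$, one of the following applies.
\begin{itemize}
\item If $s<2r$, use switches with $p=3$.
\item If $2r<s<5r/2$, use the words $B,B_0,B_1$. If $s=2r$, use them with reach $r-1$, since $2(r-1)<s<5(r-1)/2$.
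\item If $q\ge5$ and $s<(q-1)r$, use switches with $p=q$. Here $s>6(q-2)\ge3q-4$.
\item If $s/r\ge\tau$, use switches with $p=q+2$. Here $3q+2\le6(q-1)\le s\le qr<(p-1)r$.
\end{itemize}
These bounds match the converse whenever $s/r\ne\tau$, which proves the theorem.

\end{document}
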